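\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{times}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{thm}{\textbf{Theorem}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{proposition}{\textbf{Proposition}}

\title{\LARGE \bf
A Short Proof of the Fleet-Size Condition for \\
Routing with Bounded-Delay Adversaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the fleet-size theorem of Francos, Garces and Gil for pickup-and-delivery routing with i.i.d.\ demand, where a proportion at most $F_{\max}$ of the agents may delay each leg of a trip by up to $\Delta$ steps. The theorem says that $N\ge E[\eta](D_{\max}+2\Delta F_{\max})$ agents make random assignment and instantaneous assignment stable in the long run. Here $E[\eta]$ is the arrival rate, $D_{\max}$ bounds the mean undelayed service time, and every incoming request is assumed to find an available agent. We give one short proof for both policies, based on the strong law of large numbers and the convexity of $1/x$. The proof also allows shortages of agents, provided that during a shortage the set of adversaries stays fixed and neither the policy nor the adversaries use the locations of waiting requests. Some such proviso is needed: a one-agent example shows that instantaneous assignment can be unstable if it keeps matching by cost during shortages.
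\end{abstract}

\section{Introduction}

This paper concerns a fleet of agents that serve randomly arriving pickup-and-delivery requests, one request per agent at a time. Some agents are adversarial. They accept assignments like the others, but they may add a bounded delay to the pickup and to the drop-off. The question is how large the fleet must be to keep up with demand.

Garces et al.~\cite{garces2024} gave a sufficient fleet size for cooperative fleets. Francos, Garces and Gil~\cite{francos2025} extended it to bounded-delay adversaries, first for random assignment and then for instantaneous assignment. Their later work with Akg\"un~\cite{francos2025b} treats deadlines and location spoofing under a different notion of stability. We know of no proof of the fleet-size theorem other than the argument in~\cite{francos2025}.

That argument estimates the mean cost of a request. It divides the requests into four classes, handles an initial period with a coupon-collector estimate, bounds the share of requests that go to adversaries, and finally compares the two policies. The last two steps are delicate, because which agents are available, and where, depends on all earlier assignments and delays.

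We count instead how many requests each agent takes while a queue is present. No agent is idle during such a period, so each can be studied on its own, and none of the four steps above is needed. The tools are classical. Looking back to the last time a queue was empty goes back at least to Loynes~\cite{loynes1962}. The closest work in method is that of El-Taha and Stidham~\cite{eltaha1994}, who give sample-path stability conditions for queues with heterogeneous servers. Giving each server its own sequence of service times is also standard~\cite{iglehart1970,gamarnik2013}. We adapt these ideas to the routing model without invoking any theorem from those papers.

Our contributions are the following.
\begin{itemize}
\item We give a short, self-contained proof of the fleet-size theorem \cite[Theorems 4 and 5]{francos2025}. It covers the setting of that paper, where agents never run short. It also covers shortages during which the adversarial set is fixed and the locations of waiting requests are not used.
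\item We show that the capacity found in the proof is exact for random assignment against a fixed set of adversaries that always use their full delay. This corrects the instability threshold of \cite[Theorem 3]{francos2025}.
\item We show that the fleet-size theorem does not extend to instantaneous assignment that matches by cost during shortages.
\end{itemize}
The proof of the fleet-size theorem consists of inequality~\eqref{eq:work} and Sec.~\ref{sec:main}. It does not depend on the other results.

\section{Problem Formulation}

This section recalls the model of \cite{francos2025,garces2024} and specifies what happens when a request has to wait.

\subsection{Environment and Fleet}

A fleet of $N$ agents moves on a finite, strongly connected directed graph with shortest-path distance $d$. Time proceeds in steps $t=1,2,\dots$, and an edge takes one step. All agents are initially available, at locations distributed as a random variable $\xi$. Within a step, requests arrive, assignments are made, and then the busy agents advance. Available agents stay in place, and assignments are never revoked.

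\subsection{Request Model}

The numbers $\eta_1,\eta_2,\dots$ of arrivals per step are i.i.d.\ with finite mean $\lambda=E[\eta]$. We write $R_t=\eta_1+\dots+\eta_t$. The pickup and drop-off pairs of the requests are i.i.d.\ copies of a pair $(\rho,\delta)$, independent of the arrival counts and the initial locations. The two coordinates of a pair may be dependent. Neither the policy nor the agents know future requests.

An agent at $v$ needs $d(v,\rho)+d(\rho,\delta)$ steps to serve the request $(\rho,\delta)$, after which it is available at $\delta$. As in~\cite{garces2024}, every service takes at least one step. Let $v_{\text{rand}}$ be the drop-off location of an independent earlier request, and put
\begin{align*}
D&=E[d(v_{\text{rand}},\rho)]+E[d(\rho,\delta)],\\
D_{\max}&=\max\{E[d(\xi,\rho)],E[d(v_{\text{rand}},\rho)]\}+E[d(\rho,\delta)].
\end{align*}
Thus $1\le D\le D_{\max}$.

A request is \emph{waiting} from its arrival until its assignment. A step is \emph{congested} if, after its arrivals, the waiting requests outnumber the available agents. The \emph{backlog} $B_t$ is the number of requests still waiting after step $t$, with $B_0=0$.

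The workload in \cite[Sec.~II-D]{francos2025} is defined under the hypothesis that the available agents suffice for the incoming requests at every step. In other words, no step is congested. We call this the \emph{availability hypothesis}, and we assume it only where we say so.

\subsection{Adversarial Influence Model}

At each step, before assignments are made, a set $\mathcal A$ of agents is adversarial. Its proportion $F=|\mathcal A|/N$ is at most $F_{\max}\in[0,1]$. An agent that receives a request while in $\mathcal A$ may add up to $\Delta$ steps to the pickup and up to $\Delta$ steps to the drop-off. The delays may be adaptive and coordinated. Every service therefore takes at most
\[
L=2\max_{u,v}d(u,v)+2\Delta
\]
steps. We extend the model to congested steps as follows.

\begin{assumption}\label{as:adv}
The set $\mathcal A$ is the same in any two consecutive congested steps. In a congested step, neither $\mathcal A$ nor the adversaries' actions depend on the locations of waiting requests.
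\end{assumption}

Under the availability hypothesis this assumption imposes no restriction.

\subsection{Stability of a Policy}

Consider the requests that arrive by step $T$. Those still waiting at the end of the horizon are served afterwards, in any order. Let $Z_T$ be their total undelayed service time, let $Z_T^{\text{adv}}$ be their total delay, and put $Y_T=Z_T+Z_T^{\text{adv}}$.

The criterion of \cite[Definition 2]{francos2025} is $E[Z_T]\le NT-E[Z_T^{\text{adv}}]$. The fleet-size theorem there concerns its long-run form, obtained by dividing by $T$ and letting $T\to\infty$.

\begin{definition}\label{def:stable}
A policy is \emph{stable} if
\[
\limsup_{T\to\infty}\ E[Y_T]/T\le N .
\]
\end{definition}

The fleet works for at most $NT$ agent-steps during the horizon, and at most $N+B_T$ requests are unfinished at its end. Hence
\begin{equation}\label{eq:work}
Y_T\le NT+L(N+B_T),
\end{equation}
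and stability follows whenever $E[B_T]=o(T)$.

\section{Policies of Interest}

\emph{Random assignment} takes the waiting requests in order of arrival and gives each to a uniformly chosen available agent, until requests or agents run out. \emph{Instantaneous assignment} matches as many waiting requests as possible to available agents, choosing a matching of minimum total service time. We study them through one property.

\begin{definition}\label{def:adm}
A policy is \emph{admissible} if
\begin{enumerate}
\item in an uncongested step it assigns all waiting requests, by any rule; and
\item in a congested step it gives each available agent a waiting request, chosen without using the locations of the waiting requests.
\end{enumerate}
\end{definition}

Random assignment is always admissible. Instantaneous assignment is admissible under the availability hypothesis. Without that hypothesis, it becomes admissible if it switches to random assignment in congested steps.

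\section{Background: The Fleet-Size Theorem}

In our notation, the result to be proved reads as follows.

\begin{thm}\label{thm:source}
(Theorems 4 and 5 in \cite{francos2025}) Under the availability hypothesis, if
\begin{equation}\label{eq:fleet}
N\ge \lambda D_{\max}+2\Delta\lambda F_{\max},
\end{equation}
then random assignment and instantaneous assignment are stable.
\end{thm}

The availability hypothesis is strong. Taken literally, it gives $B_T=0$, so that \eqref{eq:work} already yields stability. The role of the fleet size is to ensure that the fleet recovers when it does run short. We therefore prove a statement that allows shortages and contains Theorem~\ref{thm:source} as a special case.

\section{Theoretical Results}

We first prove the sufficient condition, and then examine how far it can be improved. The relevant quantity is the \emph{capacity}
\begin{equation}\label{eq:mu}
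\mu=N\left(\frac{1-F_{\max}}{D}+\frac{F_{\max}}{D+2\Delta}\right).
\end{equation}

\subsection{Sufficient Condition on the Fleet Size}\label{sec:main}

\begin{thm}\label{thm:main}
Given Assumption~\ref{as:adv}, if $\lambda\le\mu$, then every admissible policy satisfies $B_T/T\to0$ almost surely and in mean, and is stable. The fleet-size condition \eqref{eq:fleet} implies $\lambda\le\mu$.
\end{thm}

\begin{proof}
The last claim follows from the convexity of $1/x$ and from $D\le D_{\max}$:
\begin{equation}\label{eq:convex}
\mu\ge\frac{N}{D+2\Delta F_{\max}}\ge\lambda .
\end{equation}

\emph{Step 1: one list of requests per agent.}
Nothing depends on a request's locations before the step in which it is assigned. If that step is congested, the choice of its agent does not depend on them either. So we may draw the locations in that step and, if the step is congested, after the agent has been chosen.

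To do this, give each agent $\ell$ an independent list $(\rho^\ell_k,\delta^\ell_k)_{k\ge0}$ of i.i.d.\ copies of $(\rho,\delta)$. Use entry $k\ge1$ for the $k$th request that $\ell$ receives in a congested step, and draw all other requests separately. Each draw is independent of everything before it, so the law of the system is unchanged. Put
\[
w^\ell_k=d(\delta^\ell_{k-1},\rho^\ell_k)+d(\rho^\ell_k,\delta^\ell_k),
\qquad S^\ell_n=\sum_{k=1}^n w^\ell_k .
\]
The odd-indexed terms are i.i.d.\ with mean $D$, and so are the even-indexed terms. By the strong law, $S^\ell_n/n\to D$ and $R_n/n\to\lambda$ almost surely. Hence, almost surely,
\[
\varepsilon_T:=\max_{0\le n\le T,\ \ell}\ \max\bigl\{|S^\ell_n-Dn|,\,|R_n-\lambda n|\bigr\}=o(T).
\]

\emph{Step 2: the time since the queue was last empty.}
Suppose $B_T>0$, and let $s<T$ be the last time with $B_s=0$. Steps $s+1,\dots,T$ are all congested, so throughout them $\mathcal A$ is fixed and every agent is busy. Put $m_\ell=D+2\Delta$ for $\ell\in\mathcal A$ and $m_\ell=D$ otherwise. Then $\sum_\ell 1/m_\ell\ge\mu$.

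In these steps agent $\ell$ receives consecutive entries $j+1,\dots,j+n_\ell$ of its list, where $j+n_\ell\le T$. It spends at most $2L$ steps on finishing an earlier request and serving entry $j+1$. It begins each later entry $k$ at $\delta^\ell_{k-1}$, so that entry takes at most $w^\ell_k+m_\ell-D$ steps. Therefore
\begin{align}
T-s&\le 2L+S^\ell_{j+n_\ell}-S^\ell_j+n_\ell(m_\ell-D)\nonumber\\
&\le 2L+2\varepsilon_T+n_\ell m_\ell .\label{eq:agent}
\end{align}
Dividing by $m_\ell\ge1$ and summing over the agents gives $\sum_\ell n_\ell\ge\mu(T-s)-2N(L+\varepsilon_T)$. Thus
\begin{align*}
B_T&=R_T-R_s-\sum_\ell n_\ell\\
&\le(\lambda-\mu)(T-s)+2\varepsilon_T+2N(L+\varepsilon_T).
\end{align*}

Since $\lambda\le\mu$, we get $B_T/T\to0$ almost surely. Also $0\le B_T/T\le R_T/T$, and averages of i.i.d.\ integrable variables are uniformly integrable. So $E[B_T]/T\to0$, and \eqref{eq:work} gives stability.
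\end{proof}

\begin{corollary}\label{cor:source}
Theorem~\ref{thm:source} holds. Without the availability hypothesis, Assumption~\ref{as:adv} and \eqref{eq:fleet} still imply that random assignment is stable. They also imply that instantaneous assignment is stable if it switches to random assignment in congested steps.
\end{corollary}

\begin{proof}
In each case the policy is admissible and Assumption~\ref{as:adv} holds, so Theorem~\ref{thm:main} applies.
\end{proof}

In words, while requests are queued a cooperative agent takes one every $D$ steps on average, and an adversary takes at least one every $D+2\Delta$ steps. These rates add up to $\mu$. Condition~\eqref{eq:fleet} uses the arithmetic mean of the service times where their harmonic mean would suffice. The matching used in uncongested steps plays no part, because those steps leave the queue empty.

The Appendix shows that if $\lambda<\mu$ and $\eta$ has finite variance, then the expected backlog is also bounded uniformly in time.

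\subsection{The Exact Threshold for Random Assignment}

We use the following test for instability. Suppose a policy leaves no agent idle while a request waits, and that $\liminf B_T/T\ge c$ almost surely for a constant $c>0$. Then all agents are busy from some step onward, so $Y_T\ge NT-o(T)+B_T$. By Fatou's lemma, $\liminf E[Y_T]/T\ge N+c$, and the policy is unstable.

\begin{proposition}\label{prop:sharp}
Let $\mathcal A$ be fixed with $F=F_{\max}$, and let every adversary delay every request by $2\Delta$. Then random assignment is stable if and only if $\lambda\le\mu$.
\end{proposition}

\begin{proof}
Theorem~\ref{thm:main} gives sufficiency. Random assignment never uses locations, so for necessity we may draw \emph{all} requests from the agents' lists. An agent that has received $n_\ell\ge2$ requests by step $T$ has finished entries $2,\dots,n_\ell-1$. Hence $T\ge(n_\ell-2)m_\ell-2\varepsilon_T$, and every agent satisfies $n_\ell\le T/m_\ell+o(T)$. It follows that $B_T\ge(\lambda-\mu)T-o(T)$ almost surely. If $\lambda>\mu$, the test above applies.
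\end{proof}

For $\Delta>0$, instability in this setting is thus equivalent to
\begin{equation}\label{eq:threshold}
F>\Bigl(1+\frac{D}{2\Delta}\Bigr)\Bigl(1-\frac{\lambda D}{N}\Bigr).
\end{equation}

Theorem 3 of \cite{francos2025} gives a different threshold, for independent $\rho,\delta$ and a fleet sized for cooperative operation. It asserts instability when $F>(N-\lambda D_{\min})/(2\Delta\lambda)$, where $D_{\min}$ is $E[d(\rho,\delta)]$ plus the first Wasserstein distance between the laws of $\delta$ and $\rho$.

That assertion can fail. Take two adjacent nodes at unit distance, let every request go from the first to the second, and start the agents at the second. Then $D_{\min}=D=D_{\max}=2$. Let $\eta$ be Bernoulli with mean $3/5$, and take $N=\lceil\lambda D_{\max}\rceil=2$, $F=1/2$ and $\Delta=2$. The asserted threshold is $1/3<F$. Yet $\mu=1/2+1/6>\lambda$, so random assignment is stable.

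\subsection{Instantaneous Assignment Under Congestion}

Corollary~\ref{cor:source} covers instantaneous assignment under the availability hypothesis, or with a different rule for congested steps. The next example shows that one cannot drop the hypothesis and leave the policy unchanged.

\begin{proposition}\label{prop:ia}
There is an instance with one agent, no adversaries and $N>\lambda D_{\max}$ in which instantaneous assignment, applied in all steps including congested ones, is unstable.
\end{proposition}

\begin{proof}
Take the path on nodes $0,1,2,3$, with edges in both directions. A request is \emph{short}, from $2$ to $3$, or \emph{long}, from $3$ to $0$, each with probability $1/2$. The service times are
\[
\begin{array}{l|cc}
 & \text{short} & \text{long}\\ \hline
\text{from node }3\text{ (after a short request)} & 2 & 3\\
\text{from node }0\text{ (after a long request)} & 3 & 6
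\end{array}
\]
With $\xi$ uniform on $\{0,3\}$ we have $D_{\max}=D=7/2$. Let $\eta=10$ with probability $1/36$ and $\eta=0$ otherwise. Then $\lambda D_{\max}=35/36<1=N$.

Suppose that by step $T$ the agent has been assigned $a$ short and $b$ long requests, with $k$ switches from long to short. The number of switches from short to long differs from $k$ by at most one. By the table, these requests take $2a+6b+k-3k+O(1)$ steps. All but the last are finished, so
\[
2a+6b-2k\le T+O(1).
\]

From either node the short request is cheaper, so a long request is chosen only when no short one waits. Each switch from long to short therefore needs a new batch of arrivals, and $k\le R_T/10$. By the strong law, half of the arrivals are asymptotically short, so $2a+6b\ge4R_T-6B_T-o(T)$. Combining these bounds gives, almost surely,
\[
6B_T\ge\Bigl(4-\frac15\Bigr)R_T-T-o(T)=\frac{T}{18}-o(T).
\]
The backlog grows linearly, so the policy is unstable.
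\end{proof}

Minimizing the current cost sorts the requests into long runs of one type, although on this map it is cheaper to alternate. Random assignment is stable on the same instance by Theorem~\ref{thm:main}. So once requests may wait, the inequality between the two policies' workloads used in \cite[Theorem 5]{francos2025} can be reversed.

\section{Case Study: The San Francisco Parameters}

We evaluate the formulas at the estimates reported in \cite{francos2025}, namely $\lambda=1.02$, $D=17.62+16.27=33.89$ and $\Delta=15$. No new simulations are involved.

\begin{center}
\begin{tabular}{l|ccc}
$F_{\max}$ & $2/5$ & $3/5$ & $4/5$\\ \hline
Fleet size reported in \cite{francos2025} & 47 & 53 & 59\\
Least $N$ with $\lambda\le\mu$ & 43 & 49 & 56
\end{tabular}
\end{center}

For the cooperative fleet size $N=35$, the right side of \eqref{eq:threshold} is about $0.026$, which is below $1/35$. At these estimates, a single adversary using its full delay makes random assignment unstable. This agrees with the instability observed in \cite{francos2025} at $F=2/5$, below the threshold given there.

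\section{Conclusion}

The fleet-size theorem follows from counting the requests that each agent has taken since the queue was last empty. This argument treats both policies together and needs no estimate of the adversaries' share of the requests. Under Assumption~\ref{as:adv} it also covers shortages, for every admissible policy. We have not determined the fleet size that instantaneous assignment needs when it matches by cost during shortages. Proposition~\ref{prop:ia} shows that \eqref{eq:fleet} is not enough in that case.

\section*{Appendix: A Uniform Bound on the Backlog}

Suppose, in addition to the hypotheses of Theorem~\ref{thm:main}, that $\operatorname{Var}(\eta)<\infty$ and $\lambda<\mu$. We show that $\sup_T E[B_T]<\infty$. At most $N+B_T$ requests are unfinished after step $T$, so their expected number is then bounded too. Note that \eqref{eq:fleet} implies $\lambda<\mu$ whenever $\Delta>0$ and $0<F_{\max}<1$, since the first inequality in \eqref{eq:convex} is then strict.

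We use two standard inequalities.
\begin{itemize}
\item (Hoeffding \cite{hoeffding1963}) A sum of at most $u$ independent variables with values in $[0,L]$ exceeds its mean by $x>0$ or more with probability at most $e^{-2x^2/(uL^2)}$.
\item (Kingman \cite{kingman1962}) A random walk started at $0$, whose i.i.d.\ increments have mean $-a<0$ and variance $\sigma^2$, has expected supremum at most $\sigma^2/(2a)$.
\end{itemize}

Choose $\theta>0$ with $c:=\mu-N\theta>\lambda$, and fix $T$. For each agent $\ell$ and each $1\le u\le T$, let $j$ be the number of list entries that $\ell$ has received by step $T-u$. Put
\[
X_{\ell,u}=\max_{1\le n\le u}\ \sum_{k=j+2}^{j+n}(w^\ell_k-D),
\]
so that $0\le X_{\ell,u}\le Lu$. These sums involve only entries after the $j$th, which are i.i.d.\ given the history up to step $T-u$. Apply Hoeffding's inequality to the odd and even terms separately, with $x=\theta u/2$, and take a union bound over $n$. This gives
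\[
P(X_{\ell,u}>\theta u)\le 2u\,e^{-\theta^2u/(2L^2)} .
\]
Consequently $H_T=\sum_{\ell}\sum_{u=1}^T(X_{\ell,u}-\theta u)^+$ satisfies
\[
E[H_T]\le 2NL\sum_{u\ge1}u^2e^{-\theta^2u/(2L^2)}<\infty,
\]
and this bound does not depend on $T$.

If $B_T>0$, take $s$ as in Step 2 of the proof of Theorem~\ref{thm:main}, and put $u=T-s$. The count that led to \eqref{eq:agent} also gives $u\le 2L+X_{\ell,u}+n_\ell m_\ell$. Dividing by $m_\ell$ and summing over $\ell$ yields $\sum_\ell n_\ell\ge cu-2NL-H_T$. Thus, in all cases,
\[
B_T\le\max_{0\le u\le T}\,(R_T-R_{T-u}-cu)+2NL+H_T .
\]
By Kingman's inequality, the maximum has expectation at most $\operatorname{Var}(\eta)/(2(c-\lambda))$. This proves the bound.

\end{document}
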